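# Exact minimax variances for a generalized semiparametric model with binary repeated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately a scalar regression parameter can be estimated from binary repeated measurements whose dependence is unspecified. The marginal means follow a generalized partially linear single-index model with varying coefficients. We assume a fixed cluster size, unknown functions in a known class of smoothness $r\ge2$, and regularity conditions that include a continuous time-varying covariate with a nonzero coefficient. The local asymptotic minimax variance over all dependence structures is found exactly, in terms of a least concave majorant. We also find it at and near the upper Fréchet bound, for parameters whose boundary information $K$ is positive. At the bound it equals $(2+1/r)/(Kn\log n)$. Thus the first-order variance of a Euclidean parameter depends on the smoothness of the nuisance functions, and the model is strictly harder than each of its finite-dimensional affine submodels. One estimator attains all these bounds without knowing the dependence. Its studentized version is asymptotically normal uniformly over dependence structures, and at each of them its variance is asymptotically no larger than the semiparametric efficiency bound.

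**Keywords** Binary responses · Fréchet bounds · Local asymptotic minimax · Partially linear single-index model · Repeated measurements · Varying coefficient model

## 1 Introduction

Many longitudinal studies record a binary response on several occasions. The investigator can often specify how each success probability depends on the covariates, but seldom knows how the responses of one subject depend on each other. Generalized estimating equations (Liang and Zeger 1986) and quadratic inference functions (QIF; Qu et al. 2000) were designed to recover efficiency from this unknown dependence.

Ma et al. (2016) applied the QIF to a model that joins the generalized partially linear single-index model (Carroll et al. 1997) with the varying coefficient model (Hastie and Tibshirani 1993). All their numerical examples have binary responses. They remarked that their estimators are not semiparametric efficient, because the correlation is unknown and the working structure may be wrong. This leaves the question of what the best attainable accuracy is.

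Existing efficiency theory treats one dependence structure at a time. Bounds for conditional moment models are due to Chamberlain (1992) and Ai and Chen (2003). Efficient estimators for clustered data were given by Wang et al. (2005), Huang et al. (2007) and Cheng et al. (2014) when the covariance is correctly specified, and by Cheng et al. (2016) when it is an unknown function of the observation times. Young and Shah (2024) optimized the sandwich variance over a class of weights. These results do not give the variance that can be guaranteed under every dependence structure. They also concern covariance matrices bounded away from singularity. For binary data the margins restrict the covariance through the Fréchet bounds (Chaganty and Joe 2004), and the structures that attain those bounds need not have this property.

We obtain three results for the binary version of the model of Ma et al. (2016). They assume a fixed cluster size, a known smoothness class, and conditions (C1)–(C4) in the Appendix.

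1. We find the exact local asymptotic minimax variance over all dependence structures, together with a construction of the least favorable ones.
2. We find the exact minimax variance at and near the upper Fréchet bound, when a boundary information $K$ is positive. It depends on the smoothness $r$ of the nuisance functions. Stein's (1956) principle, that a model is as hard as its hardest parametric submodel, is known to fail for rough nuisance functions (Ritov and Bickel 1990). Here it fails, with respect to affine submodels, for every finite $r\ge2$.
3. We construct one estimator that attains these bounds and the pointwise efficiency bound. Its Wald interval is asymptotically valid with no assumption on the dependence.

Several ideas come from earlier work. Minimizing Fisher information to obtain a minimax variance goes back to Huber (1964). Our concave majorant is related to the convex hull of Elfving (1952) and to the least informative combination of experiments studied by de Oliveira et al. (2021). The rate $\sqrt{n\log n}$ is classical for densities that vanish linearly (Woodroofe 1972), and Manski (1987) used discordant pairs to estimate an index. Our weights follow the minimax linear approach of Donoho (1994) and Hirshberg and Wager (2021). The second lower bound uses a data-dependent van Trees inequality; see Bobrovsky et al. (1987), Gill and Levit (1995) and Young (2026) for related inequalities.

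Section 2 gives the model and the information quantities. Section 3 defines the estimator, and Sect. 4 states the minimax theorems. Examples and a discussion follow in Sects. 5 and 6. The Appendix contains the conditions and all proofs.

## 2 A generalized semiparametric model with binary responses

### 2.1 The model

We observe $n$ independent and identically distributed subjects. Subject $i$ has responses $Y_i\in\{0,1\}^m$, with $m\ge2$ fixed, and covariates $\mathbb C_i=(X_{ij},Z_{ij},T_{ij})_{j\le m}$, where $X_{ij}\in R^p$, $Z_{ij}\in R^d$ and $T_{ij}\in[0,1]$. We assume $P(Y_{ij}=1\mid\mathbb C_i)=\mu_{ij}=F(\eta_{ij})$, where

$$\eta_{ij}=g(X_{ij}^{\rm T}\beta)+\sum_{l=1}^{d_1}\alpha_l(T_{ij})Z_{ij,l}+\sum_{l=d_1+1}^{d}\alpha_lZ_{ij,l}.\tag{1}$$

The known function $F:R\to(0,1)$ is twice continuously differentiable with $F'>0$. Conditioning on all of $\mathbb C_i$ is the usual requirement for using a nondiagonal working covariance (Pepe and Anderson 1994). We omit $i$ for a generic subject and write $|\cdot|$ for the Euclidean norm.

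Let $\beta_{-1}=(\beta_2,\ldots,\beta_p)^{\rm T}$, $\beta_1=(1-|\beta_{-1}|^2)^{1/2}$ and $\alpha=(\alpha_{d_1+1},\ldots,\alpha_d)^{\rm T}$. The parameter $\xi=(\beta_{-1},\alpha,g,\alpha_1(\cdot),\ldots,\alpha_{d_1}(\cdot))$ belongs to a known convex set $\Xi$, defined by three requirements:

- $|\beta_{-1}|$ is at most a constant smaller than one, and $\alpha$ lies in a closed ball.
- $g$ is defined on a compact interval containing all values of $X_j^{\rm T}\beta$.
- Each function has a Lipschitz derivative of order $r-1$, and its derivatives of orders $0,\ldots,r$ are bounded by a constant. Here $r\ge2$ is an integer.

The target $\theta(\xi)$ is a nonzero linear function of $(\beta_{-1},\alpha)$. The distribution of $\mathbb C$ is fixed and unknown.

A *dependence structure* for $\xi$ is any conditional law $Q(\cdot\mid\mathbb C)$ on $\{0,1\}^m$ with mean $\mu_\xi(\mathbb C)$. It may vary with the covariates in any measurable way. Its covariance matrix is denoted by $\Sigma$. We fix $\xi^0$, with mean $\mu^0$, and study the neighborhoods

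$$\Xi_n=\{\xi\in\Xi:\ \|\mu_\xi-\mu^0\|_2\le n^{-3/8}\}.\tag{2}$$

Their radius does not depend on $r$ and exceeds the nonparametric rate $n^{-r/(2r+1)}$.

### 2.2 Three information quantities

Let $U_j=X_j^{\rm T}\beta^0$ take values in the compact interval $\mathcal S$, and let $\mathbf J=\partial\beta/\partial\beta_{-1}^{\rm T}$ at $\beta^0$. A direction $h=(b,a,u,v)$ has Euclidean components $b,a$ and functional components $u\in L_2(\mathcal S)$, $v_l\in L_2[0,1]$. The directions form a Hilbert space $\mathcal H$ with the product norm $\|h\|$. Define

$$\dot\eta_{h,j}=g^{0\prime}(U_j)X_j^{\rm T}\mathbf Jb+u(U_j)+\sum_{l\le d_1}v_l(T_j)Z_{j,l}+\sum_{l>d_1}a_lZ_{j,l},\qquad D_{h,j}=F'(\eta_j^0)\dot\eta_{h,j}.\tag{3}$$

Since $\theta$ is linear, $\theta(h)$ is defined through $(b,a)$. The usual efficient information at a dependence structure $Q$ for $\xi^0$ is

$$I(Q)=\inf_{\theta(h)=1}E(D_h^{\rm T}\Sigma^{-1}D_h)\in(0,\infty].\tag{4}$$

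Under our conditions $\Sigma$ is almost surely invertible; see Lemmas 1 and 2.

The second quantity describes the worst dependence. Let $W$ be uniform on $[0,1]$. For $\mu\in(0,1)^m$ and $w\in R^m$, put

$$V(\mu,w)=\operatorname{Var}\Big\{\sum_{w_j>0}w_j1(W\le\mu_j)+\sum_{w_j<0}w_j1(W>1-\mu_j)\Big\}.\tag{5}$$

For $D\in R^m$, let $x_j=\mu_j$ if $D_j\ge0$ and $x_j=1-\mu_j$ otherwise. Let $\Lambda$ be the least concave majorant of the points $(0,0)$, $(1,0)$ and $(x_j,|D_j|)$, $j\le m$. Define

$$\mathcal I(\mu,D)=\int_0^1\Lambda'(x)^2dx,\qquad I_*=\inf_{\theta(h)=1}E\,\mathcal I(\mu^0,D_h).\tag{6}$$

The third quantity concerns the upper Fréchet bound, that is, the comonotone law $Y_j=1(W\le\mu_j)$. Its covariance $\Sigma^+(\mu)$ has entries $\min(\mu_j,\mu_k)-\mu_j\mu_k$. It is singular when the smallest gap $\Delta(\mu)=\min_{j\ne k}|\mu_j-\mu_k|$ vanishes. The *boundary information* is

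$$K=\inf_{\theta(h)=1}K(h),\qquad K(h)=\sum_{j\ne k}\lim_{s\downarrow0}\frac1sE\{(D_{h,j}-D_{h,k})^21(0<\mu_j^0-\mu_k^0<s)\}.\tag{7}$$

The sum runs over ordered pairs, and the limits exist by Lemma 2.

Let $\mathcal Q(\tau)$ consist of the dependence structures with $P(Y_j<Y_k\mid\mathbb C)\le\tau$ whenever $\mu_j\ge\mu_k$. Then $\mathcal Q(0)$ contains only the comonotone law, and $\mathcal Q(1)$ contains every structure. For a sequence $\tau_n\to0$, put

$$L_n=-\log\{\tau_n+n^{-r/(2r+1)}\}.$$

## 3 Parameter estimates

### 3.1 The pilot estimators

Set aside $n_0=\lfloor n/\log n\rfloor$ subjects as a pilot sample, and let $\rho=n^{-r/(2r+1)}\log n$. Take a minimal $n_0^{-r/(2r+1)}$-net of $\{\mu_\xi:\xi\in\Xi\}$ in the supremum norm. Let $\tilde\mu=\mu_{\tilde\xi}$ be the least squares fit to the pilot sample over this net. Let $\mathcal N$ be the set of $\xi\in\Xi$ for which the pilot average of $|\mu_\xi-\tilde\mu|^2$ is at most $\rho^2$.

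Partition the covariate space into cubes of side $1/\log n$. Let $\tilde\Sigma(\mathbb C)$ be the covariance of the empirical distribution of the pilot responses in the cube containing $\mathbb C$, or zero if that cube is empty.

### 3.2 The weighted estimator

From now on, sums over $i$ in the estimator refer to the other $n_1=n-n_0$ subjects. For each integer $1\le\ell\le\log(1/\rho)$, consider three variance criteria $R_i$ with associated bounds $\omega_i$.

| Type | $R_i(w)$ | $\omega_i$ |
|---|---|---|
| (a) | $V(\tilde\mu_i,w)$ | $1$ |
| (b) | $w^{\rm T}\tilde\Sigma_iw$ | $1$ |
| (c) | $w^{\rm T}\{\Sigma^+(\tilde\mu_i)+e^{-\ell}\mathbf I\}w$ | $\{\Delta(\tilde\mu_i)+e^{-\ell}\}^{-1}$ |

For each type and each $\ell$, minimize $\sum_iR_i(w_i)$ over $w_i\in R^m$, subject to $|w_i|\le\ell^2\omega_i$ and the bias constraint

$$\sup_{\xi\in\mathcal N}\Big|\theta(\tilde\xi)+n_1^{-1}\sum_iw_i^{\rm T}(\mu_{\xi,i}-\tilde\mu_i)-\theta(\xi)\Big|\le\frac1{\sqrt n\log n}.\tag{8}$$

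These are convex programs. Index the feasible ones by $k$, and let $(w_{ik})_i$ be the solution of smallest norm. Let $\hat x_i$ have components $n_1^{-1}w_{ik}^{\rm T}(Y_i-\tilde\mu_i)$, and put

$$\hat\Gamma=\sum_i\hat x_i\hat x_i^{\rm T}+(n\log^2n)^{-1}\mathbf I.$$

As in the QIF, the estimating functions are combined through their empirical covariance. Let $\hat\lambda$ minimize $\lambda^{\rm T}\hat\Gamma\lambda$ over probability vectors $\lambda$, and define

$$\hat\theta=\theta(\tilde\xi)+\hat\lambda^{\rm T}\sum_i\hat x_i,\qquad\hat\sigma^2=\hat\lambda^{\rm T}\hat\Gamma\hat\lambda.$$

If no program is feasible, set $\hat\theta=\theta(\tilde\xi)$ and $\hat\sigma=1$. The construction uses neither $\xi^0$ nor any knowledge of the dependence.

**Theorem 1** *Assume conditions* (C1)–(C4). *Let the data be generated by any $\xi_n\in\Xi_n$ and any dependence structure $Q_n$ for $\xi_n$. Then*

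$$\{\hat\theta-\theta(\xi_n)\}/\hat\sigma\to N(0,1)$$

*in distribution. Moreover:*

1. $n\hat\sigma^2\le1/I_*+o_p(1)$.
2. *If $E\sum_y|Q_n(y\mid\mathbb C)-Q(y\mid\mathbb C)|\to0$ for a dependence structure $Q$ for $\xi^0$, then $n\hat\sigma^2\le1/I(Q)+o_p(1)$.*
3. *If $Q_n\in\mathcal Q(\tau_n)$, $\tau_n\to0$ and $K>0$, then $nL_n\hat\sigma^2\le1/K+o_p(1)$.*

Since the sequences are arbitrary, the Wald interval has its nominal limiting coverage uniformly over $\Xi_n$ and over all dependence structures. No smoothness or eigenvalue condition is imposed on $\Sigma$.

## 4 Minimax bounds

For a class $\mathcal Q_n$ of dependence structures and constants $c_n$, consider

$$\mathcal R_n(M)=\inf_{\check\theta}\ \sup_{\xi\in\Xi_n,\ Q\in\mathcal Q_n}E_{\xi,Q}\min[M,c_n\{\check\theta-\theta(\xi)\}^2],$$

where the infimum is over all estimators. We say that the *minimax variance* is $v/c_n$ if $\liminf_n\mathcal R_n(M)$ and $\limsup_n\mathcal R_n(M)$ both tend to $v$ as $M\to\infty$.

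### 4.1 Arbitrary dependence

**Theorem 2** *Under conditions* (C1)–(C4), *$I_*=\inf_QI(Q)\in(0,\infty)$. The minimax variance over all dependence structures is $1/(nI_*)$, and $\hat\theta$ attains it.*

The optimization over all laws on $2^m$ response patterns thus reduces to a convex hull in the plane. In the single-cluster problem solved by Lemma 1, the optimal weights use only the occasions that are vertices of this hull.

### 4.2 Dependence near the upper Fréchet bound

**Theorem 3** *Assume conditions* (C1)–(C4) *and $K>0$. For every sequence $0\le\tau_n\to0$, the minimax variance over $\mathcal Q(\tau_n)$ is $1/(KnL_n)$, and $\hat\theta$ attains it. In particular, when the responses are known to be comonotone, the minimax variance is*

$$\frac{2+1/r}{K\,n\log n}.$$

Informally, two occasions whose means differ by $s$ carry information of order $1/s$, and integration over $s$ gives a logarithm. Gaps smaller than $\tau_n$ are masked by discordance in the wrong direction. Gaps smaller than $n^{-r/(2r+1)}$ are masked by the unknown functions. The theorem shows that no estimator can recover the information in either range.

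The second loss has no counterpart in regular efficiency theory. The quantity $K$ does not involve $r$, and finite-dimensional affine submodels do not reveal the loss.

**Corollary 1** *Assume the conditions of Theorem 3 with $\tau_n=0$, and take $c_n=n\log n$. If $\Xi$ is replaced by its intersection with any finite-dimensional affine space through $\xi^0$, then $\limsup_n\mathcal R_n(M)\le2/K$ for every $M$.*

## 5 Examples

*Example 1* Let $p\ge2$, and let the covariates be independent and identically distributed across occasions. Write $X_j=U_j\beta^0+X_j^\perp$. Take $U_j$, $X_j^\perp$, $T_j$ and $Z_j$ independent and uniform on, respectively, $\mathcal S$, a centered ball orthogonal to $\beta^0$, $[0,1]$ and $[-1,1]^d$. Let $\xi^0$ be interior to $\Xi$, with $g^0$ nonconstant, $d>d_1$ and $\alpha_d^0\ne0$.

The terms of (3) are then orthogonal, and (C1)–(C4) hold. Conditioning on everything except $X_1^\perp$ gives, for some $c>0$,

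$$K(h)\ge c|b|^2\lim_{s\downarrow0}s^{-1}E\{g^{0\prime}(U_1)^21(0<\mu_1^0-\mu_2^0<s)\}.$$

Given the covariates other than $Z_{1,d}$ and $Z_{2,d}$, the difference $\eta_1^0-\eta_2^0$ has a triangular density. This density is positive at zero when those covariates are close at the two occasions, so the limit is positive. Hence $K>0$ for every component of $\beta_{-1}$.

In contrast, $K=0$ for $\theta=\alpha_d$, because the direction with $\dot\eta_h=\eta^0$ has $K(h)=0$.

*Example 2* To illustrate (5) and (6), consider a one-parameter model with a fixed design in which every $\mu_j=1/2$. Then

$$\mathcal I(\mu,D)=4\max_jD_j^2,\qquad V(\mu,w)=\tfrac14\Big(\sum_j|w_j|\Big)^2.$$

Working independence uses $w=D/|D|^2$. For $D=(1,x,\ldots,x)^{\rm T}$ with $x=1/(\sqrt m+1)$, its worst-case variance is $(\sqrt m+1)^2/4$ times $1/\mathcal I(\mu,D)$. For $m=5$ the factor is about $2.6$.

*Example 3* Suppose that all pairwise conditional odds ratios are at least $\psi_n\to\infty$. The product of the two discordant probabilities of a pair is then at most $1/\psi_n$, so $Q_n\in\mathcal Q(\psi_n^{-1/2})$. If $K>0$, Theorem 1 gives

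$$\hat\sigma^2\le\frac{1+o_p(1)}{Kn\min\{\frac12\log\psi_n,\ \frac r{2r+1}\log n\}}.$$

## 6 Discussion

For binary repeated measurements, one estimator can be efficient at each dependence structure, minimax over all of them, and minimax near the upper Fréchet bound. At that bound, the smoothness of the nonparametric component enters the first-order variance of the parametric component.

The results have limitations. The estimator uses the class $\Xi$, and we have not studied its computation or finite-sample performance. Condition (C4) excludes designs in which all active covariates are constant within a subject. We have not found the exact minimax variance over $\mathcal Q(\tau_n)$ when $K=0$. Further topics are adaptation to $r$, growing cluster sizes, and count responses.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $\ell$ or the dependence structure. For a matrix, $\|\cdot\|$ is the operator norm. Let $S=(Z_{1,d},\ldots,Z_{m,d})^{\rm T}$, and let $\mathbb C^\circ$ collect the remaining covariates.

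### Regularity conditions

- **(C1)** The covariates are bounded. Any two of $U_1,\ldots,U_m,T_1,\ldots,T_m$ have a bounded joint density.
- **(C2)** The bounds defining $\Xi$ hold strictly at $\xi^0$. If $\xi\in\Xi$ and $\mu_\xi=\mu^0$ almost surely, then $\xi=\xi^0$, except possibly for the values of $g$ outside $\mathcal S$.
- **(C3)** $E|\dot\eta_h|^2\ge c\|h\|^2$ for all $h\in\mathcal H$.
- **(C4)** We have $d>d_1$ and $\alpha_d^0\ne0$. Given $\mathbb C^\circ$, the vector $S$ has a density that vanishes outside a fixed box. On the box, this density is bounded and Lipschitz, uniformly in $\mathbb C^\circ$.

Conditions (C2) and (C3) express global and local identifiability. None of the conditions concerns the dependence structure.

All means lie in a fixed compact subset of $(0,1)^m$. We write $\sup_S$ for the supremum over the box, and put $e(\xi)=|\alpha_d-\alpha_d^0|+\|\sup_S|\eta_\xi-\eta^0|\|_\infty$.

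We use two standard facts. First, the covering numbers satisfy

$$\log N(\epsilon,\{\mu_\xi:\xi\in\Xi\},\|\cdot\|_\infty)\le C\epsilon^{-1/r}\tag{9}$$

for $\epsilon\le1$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Second, if $f$ is a functional component of the direction $\xi-\xi^0$ with $\xi\in\Xi$, the interpolation inequalities of Nirenberg (1959) give

$$\|f'\|_2\le C\|f\|_2^{1-1/r},\qquad\|f\|_\infty\le C\|f\|_2^{2r/(2r+1)}.\tag{10}$$

Also, $\eta_\xi-\eta_{\xi'}$ is affine in $S$, whose conditional density is bounded. Therefore

$$E\sup_S|\mu_\xi-\mu_{\xi'}|^2\le C\|\mu_\xi-\mu_{\xi'}\|_2^2.\tag{11}$$

Finally, let $\Delta_0(\mu)$ be the distance from $\mu$ to the union of the finitely many hyperplanes spanned by points of $\{0,1\}^m$. Note that $\Delta_0\le\Delta$.

### Proof of Theorem 1

We first establish four lemmas.

**Lemma 1** *Consider the laws on $\{0,1\}^m$ with mean $\mu$, where $\mu$ lies in a fixed compact subset of $(0,1)^m$.*

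1. *The maximum of $w^{\rm T}\Sigma w$ over these laws is $V(\mu,w)$. Moreover, $|V(\mu,w)-V(\mu',w)|\le C|\mu-\mu'||w|^2$.*
2. *$\mathcal I(\mu,D)=\max_{w\ne0}(w^{\rm T}D)^2/V(\mu,w)$. There is a law, measurable in $(\mu,D)$, such that $(w^{\rm T}D)^2\le\mathcal I(\mu,D)\,w^{\rm T}\Sigma w$ for all $w$.*
3. *Every such law has $\Sigma\ge c\Delta_0(\mu)\mathbf I$. Also, $\Sigma^+(\mu)\ge c\Delta(\mu)\mathbf I$.*

*Proof* (1) We always have $(\mu_j+\mu_k-1)_+\le EY_jY_k\le\min(\mu_j,\mu_k)$. The coupling in (5) attains the upper bound when $w_jw_k>0$ and the lower bound when $w_jw_k<0$. Both bounds are Lipschitz in $\mu$.

(2) The case $D=0$ is trivial. Otherwise $\Lambda>0$ on $(0,1)$. Let $Y_j'=1(W\le\mu_j)$ if $D_j\ge0$, and $Y_j'=1(W>1-\mu_j)$ otherwise. Then $\operatorname{Cov}\{\Lambda'(W),Y_j'\}$ equals $\Lambda(x_j)$ in the first case and $-\Lambda(x_j)$ in the second.

Using independent randomization, let $Y_j=Y_j'$ with probability $|D_j|/\Lambda(x_j)$, and otherwise let $Y_j$ be an independent Bernoulli$(\mu_j)$ variable. Then $\operatorname{Cov}\{\Lambda'(W),Y\}=D$. The Cauchy–Schwarz inequality gives

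$$(w^{\rm T}D)^2\le\mathcal I(\mu,D)\,w^{\rm T}\Sigma w\le\mathcal I(\mu,D)V(\mu,w).$$

For equality, choose one index $j$ for each interior vertex $(x_j,|D_j|)$ of $\Lambda$. Let $|w_j|$ be the downward jump of $\Lambda'$ there, and give $w_j$ the sign of $D_j$. Set the other weights to zero. Then $\Lambda'(W)=\sum_j|w_j|\{1(W\le x_j)-x_j\}$. Hence $V(\mu,w)=\mathcal I(\mu,D)$ and $w^{\rm T}D=\sum_j|w_j|\Lambda(x_j)=\mathcal I(\mu,D)$.

(3) The laws with mean $\mu$ form a polytope whose extreme points have affinely independent supports. The covariance is affine on this polytope, so it suffices to consider an extreme point. If $\Delta_0(\mu)>0$, its support has $m+1$ points. Its probabilities are then the barycentric coordinates of $\mu$, which are at least $c\Delta_0(\mu)$. There are finitely many such simplices, so $\Sigma\ge c\Delta_0(\mu)\mathbf I$. If $\Delta(\mu)>0$, the comonotone law is supported on one of them, with probabilities at least $c\Delta(\mu)$. □

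It follows that $V^{1/2}$ and $\mathcal I^{1/2}$ are dual norms, uniformly equivalent to the Euclidean norm. By (C3), $0<I_*<\infty$.

**Lemma 2** *Let $e(\xi)$ be sufficiently small. Given $\mathbb C^\circ$, the vector $\mu_\xi$ has a density bounded by $C$. Consequently, for $0<\delta\le1/2$,*

$$E[\{\Delta_0(\mu_\xi)+\delta\}^{-1}\mid\mathbb C^\circ]\le C\log(1/\delta),\qquad E[\{\Delta_0(\mu_\xi)+\delta\}^{-2}\mid\mathbb C^\circ]\le C/\delta.\tag{12}$$

*For $j\ne k$, the measure $A\mapsto E\{(D_{h,j}-D_{h,k})^21(\mu_{\xi,j}-\mu_{\xi,k}\in A)\}$ has a density $\kappa_{jk}$. The limits in (7) exist, and*

$$\Big|\sum_{j\ne k}\kappa_{jk}(s)-K(h)\Big|\le C\{s+e(\xi)\}\|h\|^2,\qquad0<s<1.\tag{13}$$

*The same bound holds if each expectation is restricted to the event that $\{j,k\}$ is the pair with the smallest gap in $\mu_\xi$.*

*Proof* Given $\mathbb C^\circ$, write $\eta_\xi=\eta_\xi^\circ+\alpha_dS$. Then $S=S_\xi(\mu)=\{F^{-1}(\mu)-\eta_\xi^\circ\}/\alpha_d$, coordinatewise. If $f$ is the conditional density of $S$, that of $\mu_\xi$ is

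$$f\{S_\xi(\mu)\}\,|\alpha_d|^{-m}\prod_j(F^{-1})'(\mu_j),$$

which is bounded. Thus $P\{\Delta_0(\mu_\xi)\le s\mid\mathbb C^\circ\}\le Cs$, and (12) follows.

Use the coordinates $s=\mu_j-\mu_k$ and $x=(\mu_l)_{l\ne j}$. The density $\kappa_{jk}(s)$ is obtained by multiplying the last display by $(D_{h,j}-D_{h,k})^2$, integrating over $x$, and averaging over $\mathbb C^\circ$. Put $H=|a|+\sup_S|\dot\eta_h|$, so that $EH^2\le C\|h\|^2$. The integrand is at most $CH^2$, so only small $s$ needs attention.

Replacing $(\xi,s)$ by $(\xi^0,0)$ moves $S$ by at most $C\{s+e(\xi)\}$. Where both values of $S$ lie in the box, the integrand changes by at most $C\{s+e(\xi)\}H^2$. Where exactly one does, some coordinate of $x$ lies in one of a bounded number of intervals of length $C\{s+e(\xi)\}$. This proves (13) and the existence of the limits.

If another pair has a gap of at most $s$, two coordinates of $x$ are within $2s$ of each other. The set of such $x$ has measure at most $Cs$, which proves the last assertion. □

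Let $\mathcal W$ be the set of square integrable functions $w(\mathbb C)\in R^m$ such that $E(w^{\rm T}D_h)=\theta(h)$ for all $h\in\mathcal H$.

**Lemma 3**

1. *For every $\epsilon>0$ there is a bounded $w\in\mathcal W$ with $EV(\mu^0,w)\le1/I_*+\epsilon$.*
2. *For every $\epsilon>0$ and every dependence structure $Q$ for $\xi^0$, there is a bounded $w\in\mathcal W$ with $E(w^{\rm T}\Sigma w)\le1/I(Q)+\epsilon$.*
3. *Let $K>0$, $e(\xi)\le\ell^{-2}$ and $\Omega=\{\Sigma^+(\mu_\xi)+e^{-\ell}\mathbf I\}^{-1}$. For large $\ell$ there is $w\in\mathcal W$ with*
$$|w|\le\frac{C\ell}{\Delta(\mu_\xi)+e^{-\ell}},\qquad|\Omega^{-1}w|\le C\ell,\qquad E(w^{\rm T}\Omega^{-1}w)\le\frac{1+o(1)}{K\ell},$$
*uniformly in such $\xi$ as $\ell\to\infty$.*

*Proof* We begin with a bound on the solution of a linear equation. Let $\Omega(\mathbb C)$ be any symmetric matrix with $\Omega\ge c\mathbf I$ and $E(\|\Omega\|\mid\mathbb C^\circ)\le A$, where $A\ge1$. Let $|\phi(\mathbb C)|\le B$. By (C3) and the Riesz theorem, there is $h^*=(b^*,a^*,u^*,v^*)$ with $\|h^*\|\le C(1+B)$ and

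$$E\{(\Omega D_{h^*}+\phi)^{\rm T}D_h\}=\theta(h),\qquad h\in\mathcal H.\tag{14}$$

We claim that

$$|D_{h^*}|\le CA(1+B).\tag{15}$$

Let $f_j$ be the density of $U_j$. Taking $h=(0,0,u,0)$ in (14) gives, for almost every $x\in\mathcal S$,

$$\sum_jf_j(x)E\{F'(\eta_j^0)(\Omega D_{h^*}+\phi)_j\mid U_j=x\}=0.$$

The coefficient of $u^*(x)$ is $\sum_jf_j(x)E\{F'(\eta_j^0)^2\Omega_{jj}\mid U_j=x\}$. It is at least $c$, since (C3) implies $\sum_jf_j\ge c$.

The other terms involve $\phi$, $b^*$, $a^*$, the $u^*(U_k)$ with $k\ne j$, and the $v^*(T_k)$. Conditioning first on $\mathbb C^\circ$ and then using (C1), we bound their sum by $CA\|h^*\|+CB$. Hence $\|u^*\|_\infty\le CA(1+B)$.

Taking $h=(0,0,0,v)$ and conditioning on $T_j$ gives the same bound for $v^*$. In that case the coefficient is a matrix, which is at least $c\mathbf I$ by (C3). This proves (15).

The bounded elements of $\mathcal W$ are therefore dense in it. Indeed, given $w\in\mathcal W$, take $\Omega=\mathbf I$ and $\phi=w1(|w|\le B)$. Then $D_{h^*}$ is the projection of $w-\phi$ on $\{D_h\}$. Thus $\phi+D_{h^*}$ is a bounded element of $\mathcal W$ within $\|w-\phi\|_2$ of $w$. In parts 1 and 2 we may now ignore boundedness.

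(1) The functional $D_h\mapsto\theta(h)$ has norm $I_*^{-1/2}$ relative to $\{E\,\mathcal I(\mu^0,\cdot)\}^{1/2}$. By the Hahn–Banach theorem, there is $w\in\mathcal W$ with $(Ew^{\rm T}D)^2\le E\,\mathcal I(\mu^0,D)/I_*$ for all square integrable $D$.

Take $D=\Sigma_ww$, where $\Sigma_w$ attains the maximum in Lemma 1(1). Then $w^{\rm T}D=V(\mu^0,w)$. Lemma 1(2) and the Cauchy–Schwarz inequality give $\mathcal I(\mu^0,D)\le V(\mu^0,w)$. Hence $EV(\mu^0,w)\le1/I_*$.

(2) Define $I_\delta$ by (4) with $\Sigma+\delta\mathbf I$ in place of $\Sigma$, and let $h_\delta$ be the minimizer. Then $w=(\Sigma+\delta\mathbf I)^{-1}D_{h_\delta}/I_\delta$ belongs to $\mathcal W$ and satisfies $E(w^{\rm T}\Sigma w)\le1/I_\delta$.

It remains to show that $\bar I=\sup_{\delta>0}I_\delta\ge I(Q)$. If $\bar I<\infty$, the $h_\delta$ are bounded as $\delta\downarrow0$ and have a weak limit point $h$ with $\theta(h)=1$. Weak lower semicontinuity gives $E\{D_h^{\rm T}(\Sigma+\delta'\mathbf I)^{-1}D_h\}\le\bar I$ for each $\delta'>0$. Let $\delta'\downarrow0$.

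(3) Take $\phi=0$ in (14) and put $w=\Omega D_{h^*}$. Lemma 1(3) and (12) allow $A=C\ell$, so (15) gives the first two bounds.

Write $q(h)=E(D_h^{\rm T}\Omega D_h)$. Under the comonotone law, $\operatorname{Var}(Y_j-Y_k)\le|\mu_j-\mu_k|$. By the Cauchy–Schwarz inequality, every pair therefore satisfies

$$D_h^{\rm T}\Omega D_h\ge\frac{(D_{h,j}-D_{h,k})^2}{|\mu_{\xi,j}-\mu_{\xi,k}|+2e^{-\ell}}.$$

Choose the pair with the smallest gap. Lemma 2 gives

$$q(h)\ge\int_0^{1/\ell}\frac{K(h)-C(s+\ell^{-2})\|h\|^2}{s+2e^{-\ell}}\,ds\ge\{\ell-\log(2\ell)\}K(h)-\frac{C\|h\|^2}\ell.$$

Since $\|h\|^2\le Cq(h)$ and $K(h)\ge K\theta(h)^2$, we obtain $q(h)\ge\{1-o(1)\}K\ell\,\theta(h)^2$, uniformly in $h$. Now take $h=h^*$ and use $E(w^{\rm T}\Omega^{-1}w)=q(h^*)=\theta(h^*)$. □

In the rest of this proof, $\mu=\mu_{\xi_n}$. Expectations of functions that depend on the pilot sample are taken with that sample fixed.

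**Lemma 4**

1. *With probability tending to one,*
$$\{\xi\in\Xi:\|\mu_\xi-\mu\|_2\le\rho/4\}\subset\mathcal N\subset\{\xi\in\Xi:\|\mu_\xi-\mu\|_2\le3\rho\}.$$
*On this event, $e(\xi)\le e_n=Cn^{-3r/(8r+4)}$ for all $\xi\in\mathcal N$.*
2. *Fix a type of program and a deterministic sequence $\ell\le\log(1/\rho)$. Let $w\in\mathcal W$ be determined by the pilot sample, with $|w|\le\ell^2\omega$. Then the weights $w(\mathbb C_i)$ are feasible with probability tending to one.*

*Proof* (1) Let $\epsilon_0=n_0^{-r/(2r+1)}=o(\rho)$, and let $f,f'$ belong to the net. The variables $|Y-f|^2-|Y-\mu|^2$ and $|f-f'|^2$ are bounded. Their means are $\|f-\mu\|_2^2$ and $\|f-f'\|_2^2$, and their variances are at most $C$ times their means.

By (9), there are at most $\exp(Cn_0\epsilon_0^2)$ such variables. Bernstein's inequality shows that, with probability tending to one, each pilot average differs from its mean by at most half that mean plus $C\epsilon_0^2$. Hence $\|\tilde\mu-\mu\|_2\le C\epsilon_0$. Moreover, each of the empirical and population distances between two mean functions is at most twice the other plus $C\epsilon_0$. This proves the inclusions.

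Put $\nu=n^{-3/8}$. For $\xi\in\mathcal N$ and large $n$ we have $\|\mu_\xi-\mu^0\|_2\le2\nu$. Let $h=\xi-\xi^0=(b,a,u,v)$. Compactness of $\Xi$ in the $C^1$ topology and (C2) imply that $|b|$ and $\sup_{\mathcal S}|u'|$ tend to zero, uniformly over such $\xi$. Taylor's formula gives

$$\eta_{\xi,j}-\eta_j^0-\dot\eta_{h,j}=u'(U_j)X_j^{\rm T}\mathbf Jb+O(|b|^2).$$

Thus (C3) yields $\|h\|\le C\nu$. By (10) and (11), we obtain $e(\xi)\le C\nu^{2r/(2r+1)}$ and

$$E\sup_S|\mu_\xi-\mu^0-D_h|\le C\nu^{2-1/r}\le Cn^{-9/16}.\tag{16}$$

(2) By (12), $E(|w|\mid\mathbb C^\circ)\le C\ell^3$ and $\|w\|_2\le C\ell^2\rho^{-1/2}$. Apply (16) to $\xi$ and to $\tilde\xi$. Since $w\in\mathcal W$,

$$\sup_{\xi\in\mathcal N}|\theta(\tilde\xi)+Ew^{\rm T}(\mu_\xi-\tilde\mu)-\theta(\xi)|\le C\ell^3n^{-9/16}.$$

The class $\{w^{\rm T}(\mu_\xi-\tilde\mu):\xi\in\mathcal N\}$ has envelope $Ce_n|w|$. By (9), its bracketing entropy at radius $\epsilon\|w\|_2$ is at most $C\epsilon^{-1/r}$. The expected supremum of an empirical process is at most a constant times its bracketing entropy integral (van der Vaart 1998, Corollary 19.35). So the expected supremum of the difference between sample and population averages over this class is at most

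$$Cn^{-1/2}\|w\|_2\,e_n^{1-1/(2r)}\le C\ell^2n^{-1/2}n^{(3-2r)/(16r+8)}\le C\ell^2n^{-1/2-1/40}.$$

Both bounds are $o(n^{-1/2}/\log n)$, which gives (8). □

*Proof of Theorem 1* We work on the event in Lemma 4(1). By Lemmas 3(1) and 4(2), some program is feasible with probability tending to one. There are at most $3\log n$ programs.

Let $\mathcal G$ be generated by the pilot sample and all covariates. The weights are $\mathcal G$-measurable. Let $x_i$ have components $n_1^{-1}w_{ik}^{\rm T}(Y_i-\mu_i)$. Put $\epsilon_n=(n\log^2n)^{-1}$ and

$$\Gamma=\sum_iE(x_ix_i^{\rm T}\mid\mathcal G)+\epsilon_n\mathbf I.$$

Let $\lambda$ minimize $\lambda^{\rm T}\Gamma\lambda$ over probability vectors, and call the minimum $s_n^2$.

*Step I: The covariance estimator.* Since $|w_{ik}|\le n^{r/(2r+1)}\log n$, we have $|x_i|\le n^{-1/2-c}$ for large $n$. The conditional expected squared Frobenius norm of

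$$\Gamma^{-1/2}\sum_i\{x_ix_i^{\rm T}-E(x_ix_i^{\rm T}\mid\mathcal G)\}\Gamma^{-1/2}$$

is at most $\sum_iE(|\Gamma^{-1/2}x_i|^4\mid\mathcal G)\le Cn^{-2c}\log^3n$. By (11) and (12), $\sum_i|\hat x_i-x_i|^2=O_p(n^{-1}\rho\log^5n)$. Hence, for some $c'>0$,

$$\|\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-\mathbf I\|=O_p(n^{-c'}).$$

It follows that $\hat\sigma^2/s_n^2\to1$ in probability. By the optimality of $\lambda$ and $\hat\lambda$ on a convex set,

$$(\hat\lambda-\lambda)^{\rm T}\Gamma(\hat\lambda-\lambda)\le\hat\lambda^{\rm T}\Gamma\hat\lambda-s_n^2=O_p(n^{-c'})s_n^2.$$

Since $|\Gamma^{-1/2}\sum_ix_i|^2=O_p(\log n)$, we conclude that $(\hat\lambda-\lambda)^{\rm T}\sum_ix_i=o_p(s_n)$.

*Step II: Asymptotic normality.* The weights $w_i=\sum_k\lambda_kw_{ik}$ satisfy (8). Fix $\xi^1\in\Xi$ with $\theta(\xi^1)\ne\theta(\xi^0)$. Put $t=n^{-r/(2r+1)}$ and $\xi'=(1-t)\xi_n+t\xi^1$. For large $n$, both $\xi_n$ and $\xi'$ lie in $\mathcal N$. Also, $|\mu_{\xi'}-\mu|\le Ct$ and $|\theta(\xi')-\theta(\xi_n)|\ge ct$.

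Subtracting the two instances of (8) gives $n_1^{-1}\sum_i|w_i|\ge c$. By Lemma 1(3) and the Cauchy–Schwarz inequality,

$$c\le\Big\{n_1^{-1}\sum_iw_i^{\rm T}(\Sigma_i+n^{-2}\mathbf I)w_i\Big\}\Big\{n_1^{-1}\sum_i\frac1{\Delta_0(\mu_i)+n^{-2}}\Big\}.$$

The first factor is at most $ns_n^2+n^{-1}$, and the second is $O_p(\log n)$ by (12). Therefore $s_n^{-2}=O_p(n\log n)$, so both $\epsilon_n^{1/2}$ and $n^{-1/2-c}$ are $o_p(s_n)$.

By (8) at $\xi_n$ and Step I,

$$\hat\theta-\theta(\xi_n)=\sum_i\lambda^{\rm T}x_i+o_p(s_n).$$

Given $\mathcal G$, the summands are independent, centered and bounded by $n^{-1/2-c}$. Their total variance is $s_n^2-\epsilon_n|\lambda|^2$. The Berry–Esseen inequality proves the asymptotic normality.

*Step III: Parts 1 and 2.* For every feasible program $k$,

$$n_1s_n^2\le n_1^{-1}\sum_iw_{ik}^{\rm T}\Sigma_iw_{ik}+(\log n)^{-2}.\tag{17}$$

Take $w$ from Lemma 3(1), fix $\ell$ with $|w|\le\ell^2$, and let $k$ be the corresponding program of type (a). By Lemma 4(2), $w$ is feasible with probability tending to one. Lemma 1(1) and the optimality of $w_{ik}$ bound the average in (17) by

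$$n_1^{-1}\sum_iV(\tilde\mu_i,w_{ik})+o_p(1)\le n_1^{-1}\sum_iV\{\tilde\mu_i,w(\mathbb C_i)\}+o_p(1)\le1/I_*+\epsilon+o_p(1).$$

This proves part 1.

For part 2, let $\tilde Q$ be the empirical distribution of the pilot responses within cubes. Its expected $L_1$ distance from $Q$ is bounded by the sum of three terms:

- a sampling error of order $(\text{number of cubes}/n_0)^{1/2}$;
- the $L_1$ distance between $Q_n$ and $Q$;
- the $L_1$ distance between $Q$ and its cube averages.

All three tend to zero, the last by density of continuous functions in $L_1$. Thus $\tilde\Sigma$ and the covariance of $Q_n$ both converge in $L_1$ to the covariance of $Q$. Repeating the preceding argument with type (b) and Lemma 3(2) proves part 2.

*Step IV: Part 3.* Put $L=-\log(\tau_n+\rho)$ and $\ell=\lfloor L-\sqrt L\rfloor$. Then $\ell/L_n\to1$ and $e(\tilde\xi)\le\ell^{-2}$ for large $n$. Let $k$ be the program of type (c) at this level, and take $w$ from Lemma 3(3) with $\xi=\tilde\xi$. It is feasible with probability tending to one.

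Its criterion is at most $C\ell^2\omega$, which has second moment at most $C\ell^4/\rho$. Chebyshev's inequality therefore gives

$$n_1^{-1}\sum_iR_i(w_{ik})\le n_1^{-1}\sum_iR_i\{w(\mathbb C_i)\}\le\frac{1+o_p(1)}{K\ell}.$$

For $Q_n\in\mathcal Q(\tau_n)$, the entries of $\Sigma_i-\Sigma^+(\mu_i)$ are at most $\tau_n$ in absolute value. Since $\Sigma^+$ is Lipschitz,

$$w_{ik}^{\rm T}\Sigma_iw_{ik}\le R_i(w_{ik})+C(\tau_n+|\mu_i-\tilde\mu_i|)\ell^4\omega_i^2.$$

By (11) and (12), the last term has expectation at most $C\ell^4(\tau_n+\rho)e^\ell\le C\ell^4e^{-\sqrt L}=o(1/\ell)$. Now (17) proves part 3. □

### Proof of Theorem 2

Theorem 1 holds along every sequence $(\xi_n,Q_n)$, and the loss is bounded. This gives the upper bounds in Theorems 2 and 3.

For both lower bounds, fix $h$ with polynomial functional components and $\theta(h)=1$. Such directions are dense among those with $\theta(h)=1$, and both $E\,\mathcal I(\mu^0,D_h)$ and $K(h)$ are continuous in $h$. Constants may now depend on $h$.

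Fix $A>0$. Give $t$ the density $\cos^2(\pi x/2)$ on $[-1,1]$, rescaled to $[-t_n,t_n]$ with $t_n=Ac_n^{-1/2}$. This prior has information $\pi^2c_n/A^2$. Given an estimator $\check\theta$, let $\check t$ be $\check\theta-\theta(\xi^0)$ truncated to $[-t_n,t_n]$. If $M\ge4A^2$ and $\theta(\xi)=\theta(\xi^0)+t$, the loss in $\mathcal R_n(M)$ is at least $c_n(\check t-t)^2$.

Suppose that the Fisher information for $t$ in one subject is at most $\iota_n$. The van Trees inequality (Gill and Levit 1995) gives

$$c_nE(\check t-t)^2\ge(\pi^2/A^2+n\iota_n/c_n)^{-1}.\tag{18}$$

Now take $c_n=n$. Let $Q_\epsilon$ mix the law in Lemma 1(2) for $(\mu^0,D_h)$ with the independence law, with weights $1-\epsilon$ and $\epsilon$. Its covariance satisfies

$$\Sigma_\epsilon\ge c\epsilon\mathbf I,\qquad D_h^{\rm T}\Sigma_\epsilon^{-1}D_h\le\mathcal I(\mu^0,D_h)/(1-\epsilon).$$

Conversely, Lemma 1 gives $D^{\rm T}\Sigma^{-1}D\ge\mathcal I(\mu,D)$ for every law. Hence $I_*=\inf_QI(Q)$.

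For large $n$, we have $\xi^0+th\in\Xi_n$. Write $\mu_t$ for its mean. Then

$$Q_\epsilon(y\mid\mathbb C)\{1+(\mu_t-\mu^0)^{\rm T}\Sigma_\epsilon^{-1}(y-\mu^0)\}$$

is a probability law with mean $\mu_t$. Its Fisher information tends to $E(D_h^{\rm T}\Sigma_\epsilon^{-1}D_h)$, uniformly in $|t|\le t_n$. Apply (18), let $A\to\infty$ and $\epsilon\to0$, and minimize over $h$. □

### Proof of Theorem 3

Only the lower bound remains. Take $c_n=nL_n$, with $h$, $t$ and $\check t$ as above. The comonotone probabilities are the Lipschitz functions

$$p_y^+(\mu)=\Big(\min_{j:y_j=1}\mu_j-\max_{j:y_j=0}\mu_j\Big)_+,$$

where an empty minimum is one and an empty maximum is zero. We use the laws

$$p_y=(1-\epsilon)p_y^++\epsilon p_y^{\rm ind},$$

where $p^{\rm ind}$ is the independence law with mean $\mu$, and $\epsilon\to0$ is chosen below.

*Step I: An information bound.* Almost surely, $\mu$ has distinct coordinates. Near such a point, each $p_y^+$ is identically zero, is bounded away from zero (for the two constant patterns), or equals a positive difference $\mu_j-\mu_k$. Different patterns give different pairs.

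Use $(x+x')^2/(a+a')\le x^2/a+x'^2/a'$, splitting $\epsilon p_y^{\rm ind}$ in the denominator into two halves. For $\delta\ge0$ this gives

$$\sum_{y:\ p_y^+\notin(0,\delta]}\frac{(D^{\rm T}\nabla_\mu p_y)^2}{p_y}\le C|D|^2+\sum_{j\ne k}\frac{(D_j-D_k)^21(\mu_j-\mu_k>\delta)}{\mu_j-\mu_k+c\epsilon}.\tag{19}$$

Let $z=\nabla_\eta\log p_Y$. Suppose that $\delta\to0$ and that $e(\xi)\to0$ uniformly over the parameters considered. Lemma 2 and (19) yield

$$E(|z|^2\mid\mathbb C^\circ)\le C\log(1/\epsilon),\tag{20}$$

$$E[(z^{\rm T}\dot\eta_h)^21\{p_Y^+\notin(0,\delta]\}]\le K(h)\log\frac1{\delta+\epsilon}+o\{\log(1/\epsilon)\}.\tag{21}$$

In (21) we also used $F'(\eta_{\xi,j})\dot\eta_{h,j}=D_{h,j}+o(1)$, together with (20). By passing to subsequences, it suffices to treat the two cases in Steps II and III.

*Step II: The case $\tau_n>n^{-r/(2r+1)}$.* Take $\epsilon=\tau_n$, $\delta=0$ and $\xi=\xi^0+th$. The law $p$ belongs to $\mathcal Q(\tau_n)$, and $\partial_t\eta=\dot\eta_h+o(1)$. By (20) and (21), the Fisher information is at most $\{K(h)+o(1)\}L_n$. The lower bound follows from (18).

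*Step III: The case $\tau_n\le n^{-r/(2r+1)}$.* Take $\epsilon=n^{-2}$. The law of the sample under $p$ is within $1/n$ in total variation of its law under $p^+\in\mathcal Q(0)$. Since the loss is bounded, we may work with $p$.

Let $N=\lceil n^{1/(2r+1)}\rceil$ and $\delta=N^{-r}/\log n$. Then $\log(1/\delta)/L_n\to1$, and $L_n$ is of order $\log n$. Let $B_k$ be the B-splines of order $r+1$ with $N$ equally spaced interior knots on the domain of $g$, so that $\sum_kB_k=1$.

Define $\xi(t,\zeta)$ by adding $\sum_k\zeta_kB_k$ to the function $g$ of $\xi^0+th$. The $\zeta_k$ are independent of each other and of $t$. Each has the cosine prior rescaled to $[-c_0N^{-r},c_0N^{-r}]$, with density $f_N$. For a small fixed $c_0$ and large $n$, all these parameters lie in $\Xi_n$. Uniformly over them, $e(\xi)\to0$ and

$$\partial_t\eta=\dot\eta_h+O(t_n+N^{1-r}).$$

Let $U_j^t$ be the index $X_j^{\rm T}\beta$ under $\xi(t,\zeta)$, and let $\mathcal K_j=\{k:B_k(U_j^t)>0\}$. Since $t_n=o(1/N)$, condition (C1) gives

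$$P(k\in\mathcal K_j)\le C/N,\qquad P(\mathcal K_1,\ldots,\mathcal K_m\text{ are not disjoint})\le C/N.\tag{22}$$

For one subject $O=(\mathbb C,Y)$, let $s_0=\partial_t\log p_Y$ and $\mathbf s=\nabla_\zeta\log p_Y$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Define the vector field

$$\phi_k(O)=-\chi(p_Y^+/\delta)\sum_j1(k\in\mathcal K_j)\dot\eta_{h,j},\qquad\bar\phi=\phi-E_{t,\zeta}\phi.$$

For a subject with a very unlikely response pattern, this field moves the spline coefficients so as to undo the effect of $t$.

Let $\Pi$ be the joint density of $(t,\zeta,O_1,\ldots,O_n)$, and put

$$G=\Pi^{-1}\Big[\partial_t\Pi+\operatorname{div}_\zeta\Big\{\Pi\sum_{i=1}^n\bar\phi(O_i)\Big\}\Big].$$

The differentiated functions are Lipschitz in the relevant variables, and the priors vanish at their endpoints. Since $\check t-t$ does not depend on $\zeta$, integration by parts gives $E\{(\check t-t)G\}=1$. Therefore

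$$E(\check t-t)^2\ge1/EG^2.\tag{23}$$

Write $G=G_0+G_1+G_2+G_3$. Here $G_0$ is the prior score of $t$, and

$$G_1=\sum_i\psi(O_i),\qquad\psi=s_0+\bar\phi^{\rm T}\mathbf s+\operatorname{div}_\zeta\bar\phi,$$

$$G_2=\sum_i\sum_k\bar\phi_k(O_i)\frac{f_N'}{f_N}(\zeta_k),\qquad G_3=\sum_{i\ne i'}\bar\phi(O_i)^{\rm T}\mathbf s(O_{i'}).$$

*Step IV: The second moment of $G$.* Expectations for one subject are taken given $(t,\zeta)$, and the bounds are uniform in these parameters. By the bounded conditional density of $\mu_\xi$,

$$P(p_Y^+\le2\delta\mid\mathbb C^\circ)\le C\int_0^{2\delta}s\,ds+\epsilon\le C\delta^2.\tag{24}$$

With (22), this gives $E\phi_k^2\le C\delta^2/N$ and $E|\phi|^2\le C\delta^2$.

For a fixed vector $x$, we have $x^{\rm T}\mathbf s=\sum_jz_j\sum_kx_kB_k(U_j^t)$. Jensen's inequality, (20) and (22) give

$$E(x^{\rm T}\mathbf s)^2\le C|x|^2N^{-1}\log n.\tag{25}$$

At most $m(r+1)$ components of $\phi$ are nonzero. The summands of $G_2$ are conditionally independent and centered, so

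$$EG_2^2\le Cn\sum_k(\delta^2/N)E\{(f_N'/f_N)^2\}\le Cn\delta^2N^{2r}=o(n).$$

Both factors in each term of $G_3$ are centered. Hence, by (25),

$$EG_3^2\le2n^2E\{\bar\phi(O_1)^{\rm T}\mathbf s(O_2)\}^2\le Cn^2\delta^2N^{-1}\log n=o(n).$$

For $G_1$, note that $E\psi=\operatorname{div}_\zeta E\bar\phi=0$. Up to an additive constant,

$$\psi=(s_0+\phi^{\rm T}\mathbf s)+\operatorname{div}_\zeta\phi-(E\phi)^{\rm T}\mathbf s.$$

The last term has second moment $o(1)$, by (25). Also, $|\operatorname{div}_\zeta\phi|\le C\delta^{-1}1(p_Y^+\le2\delta)$, so the middle term has second moment $O(1)$, by (24).

When the sets $\mathcal K_j$ are disjoint, $\sum_k\phi_kB_k(U_j^t)=-\chi(p_Y^+/\delta)\dot\eta_{h,j}$. In that case

$$s_0+\phi^{\rm T}\mathbf s=\{1-\chi(p_Y^+/\delta)\}z^{\rm T}\dot\eta_h+o(1)|z|.$$

Otherwise this term is at most $C|z|$ in absolute value. That event depends only on $\mathbb C^\circ$, so it contributes $O(N^{-1}\log n)$ to the second moment. By (20) and (21),

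$$E\psi^2\le\{K(h)+o(1)\}L_n.$$

Since $G_0$ and $G_1$ are orthogonal, we conclude that

$$EG^2\le nL_n\{\pi^2/A^2+K(h)+o(1)\}.$$

Insert this in (23), let $A\to\infty$, and minimize over $h$. □

### Proof of Corollary 1

If $\theta$ is constant on the submodel, the risk is zero. Otherwise, construct $\hat\theta$ with the submodel in place of $\Xi$ and with any integer $r'\ge2$ in place of $r$. Keep $\mathcal H$ and $K$ unchanged.

The proof of Theorem 1 uses the value of $r$ only through (9) and (10). Both hold on the submodel with $r'$, because its entropy is logarithmic and all norms on a finite-dimensional space are equivalent. The submodel is also convex and compact. Theorem 1(3) therefore gives $\limsup_n\mathcal R_n(M)\le(2+1/r')/K$. Let $r'\to\infty$. □
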